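# Query complexity and metric entropy of bounded low-degree polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eskenazis, Ivanisvili and Streck proved that $\Omega(2^d\log n)$ queries, deterministic or random, are needed to learn a function $f:\{-1,1\}^n\to[-1,1]$ of degree at most $d$ with constant squared $L_2$-error $\varepsilon$. We show that this bound is not optimal in either model. Deterministic algorithms need $\Omega_{d,\varepsilon}(n^{\lfloor d/2\rfloor})$ queries, which is sharp for even $d$ and sharp up to a factor $\log n$ for odd $d$. With random examples and large $n$, the complexity is $2^{\Theta(d)}\varepsilon^{-1}\log n$, and $2^d$ can be replaced in the lower bound by $\gamma^d$ for a universal $\gamma>2$. For small $\varepsilon$ and large $n$, the metric entropy of the class at radius $\sqrt\varepsilon$ is $3^d\varepsilon^{-1}\log n$, up to factors polynomial in $d$. The upper bound rests on the inequality $\|f\|_2\le 3^{d/2}\|f\|_1$ for polynomials of degree $d$, whose base is optimal.

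## 1. Introduction

Every real function on $\{-1,1\}^n$ has a Walsh expansion $f=\sum_S\hat f(S)w_S$, where $S$ ranges over subsets of $\{1,\dots,n\}$ and $w_S(x)=\prod_{i\in S}x_i$. Its degree is the largest $|S|$ with $\hat f(S)\neq0$. Norms $\|\cdot\|_p$ refer to the uniform probability measure, and logarithms are natural. A statement holds for *large $n$* if it holds beyond a threshold depending on all the other parameters.

### 1.1. Learning bounded polynomials

We study the class
$$\mathscr F_{n,d}=\{f:\{-1,1\}^n\to[-1,1]:\ \deg f\le d\}.$$
A learner sees exact values of an unknown $f\in\mathscr F_{n,d}$ and must output $h$ with $\|f-h\|_2^2\le\varepsilon$. Let $\mathsf Q(\mathscr F_{n,d},\varepsilon)$ be the least number of queries with which a deterministic adaptive learner always succeeds. Let $\mathsf Q_r(\mathscr F_{n,d},\varepsilon,\delta)$ be the least number of independent uniform examples with which a learner succeeds, for each $f$, with probability at least $1-\delta$.

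Eskenazis and Ivanisvili [EI22] discovered that $\mathsf Q_r=O_{d,\varepsilon,\delta}(\log n)$. With the recent polynomial bounds on the Bohnenblust–Hille constants [Iva26, STV26], their estimate becomes $d^{O(d)}\varepsilon^{-d-1}\log(n/\delta)$. The main theorem of Eskenazis, Ivanisvili and Streck [EIS23] shows that, for large $n$, both complexities are
$$\Omega\big((1-\sqrt\varepsilon)\,2^d\log n\big).\tag{1}$$
We know of no later improvement of (1). That paper asks whether logarithmically many deterministic queries suffice, and whether the factor $\varepsilon^{-d-1}$ is necessary. Our first result answers the former question negatively for every $d\ge2$.

**Theorem 1.** *For $n\ge2$, $1\le d\le n$ and $\varepsilon\in(0,1)$,*
$$\mathsf Q(\mathscr F_{n,d},\varepsilon)\ge(1-\sqrt\varepsilon)\sum_{j=0}^{\lfloor d/2\rfloor}\binom nj\tag{2}$$
*and*
$$\mathsf Q(\mathscr F_{n,d},\varepsilon)\le 2(2n)^{\lfloor d/2\rfloor}+O_{d,\varepsilon}\big(n^{\lfloor (d-1)/2\rfloor}\log n\big).\tag{3}$$
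*In particular, $\mathsf Q(\mathscr F_{n,d},\varepsilon)=\Theta_{d,\varepsilon}(n^{d/2})$ for even $d$.*

To state the result for random examples, put
$$K(d,\eta)=\min\Big\{\frac{d^4\,3^d}{\eta},\ e^d\Big(\frac{2d^4}{\eta}\Big)^{d^{1/3}}\Big\}.$$
Below, $c>0$ denotes a universal constant and $c_\theta>0$ a constant depending only on $\theta$.

**Theorem 2.** *There is a universal $\gamma>2$ such that, for $d\ge1$, $0<\varepsilon\le\theta<1$, $\delta\in(0,1)$ and large $n$,*
$$c_\theta(1-\delta)\frac{\gamma^d}{\varepsilon}\log n\le\mathsf Q_r(\mathscr F_{n,d},\varepsilon,\delta)\le 9\min\Big\{9^d,\frac4\varepsilon\Big\}K\Big(d,\frac\varepsilon8\Big)\log n.\tag{4}$$
*If $\varepsilon\le(4d)^{-d}$, then also $\mathsf Q_r(\mathscr F_{n,d},\varepsilon,\delta)\ge c(1-\delta)\frac{3^d}{d^2\varepsilon}\log n$.*

Thus the coefficient of $\log n$ has order exactly $1/\varepsilon$ for every fixed $d$. For fixed $\varepsilon$, it lies between a multiple of $\gamma^d$ and $e^{d+o(d)}$. Unlike the algorithm of [EI22], ours searches through a net, and we make no claim about its running time.

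### 1.2. Metric entropy and moment comparison

Write $\mathsf N(\mathscr F_{n,d},r)$ for the least number of closed $L_2$-balls of radius $r$, centered in $\mathscr F_{n,d}$, that cover the class. The bounds of [EIS23] place $\log\mathsf N(\mathscr F_{n,d},\sqrt\varepsilon)$ between (1) and $2^{O(d)}\varepsilon^{-2}\log n$ for large $n$. We improve both sides. For small $\varepsilon$, our bounds agree in the power of $\varepsilon$ and in the exponential rate in $d$.

**Theorem 3.** *For $d\ge1$, $0<\varepsilon\le\theta<1$ and large $n$,*
$$c_\theta\frac{\gamma^d}{\varepsilon}\log n\le\log\mathsf N(\mathscr F_{n,d},\sqrt\varepsilon)\le K\Big(d,\frac\varepsilon2\Big)\log n+O_{d,\varepsilon}(1).\tag{5}$$
*If $\varepsilon\le(4d)^{-d}$ and $n$ is large, then*
$$\frac{c}{d^2}\cdot\frac{3^d}{\varepsilon}\log n\le\log\mathsf N(\mathscr F_{n,d},\sqrt\varepsilon)\le 3d^4\cdot\frac{3^d}{\varepsilon}\log n.\tag{6}$$

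The upper bounds come from the following inequality.

**Theorem 4.** *If $f:\{-1,1\}^n\to\mathbb C$ has degree at most $d$ and $q>1$, then*
$$\|f\|_q\le(2q-1)^{d/2}\|f\|_1.$$

In 2014, Lifshitz asked for the least $C_*$ such that $\|f\|_2\le C_*^d\|f\|_1$ always holds. Ivanisvili and Xie [IX26] record the bounds $\sqrt3\le C_*\le2.408\ldots$, the upper one coming from the complex-analytic method of [EI20]. Theorem 4 shows that $C_*=\sqrt3$.

### 1.3. Address systems and lower bounds

An *address system* of size $N$ and weight $\alpha>0$ is a list of real functions $g_1,\dots,g_N$ on some cube such that
$$\sum_{i=1}^N|g_i|\le1\ \text{ pointwise},\qquad \|g_i\|_2^2=\frac\alpha N\ \text{ for all } i.$$
Its degree is $\max_i\deg g_i$. The indicators of the points of $\{-1,1\}^{d-1}$ form a system of size $2^{d-1}$ and weight $1$. This is the system behind the decision trees of [EIS23].

The passage from packings to queries in [EIS23] uses that a Boolean answer carries one bit. A real answer has no such limit, so we need a different reduction.

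**Proposition 5.** *Suppose there is an address system of degree less than $d$, size $N$ and weight $\alpha$. If $\theta,\delta\in(0,1)$ and $0<\varepsilon\le\theta\alpha$, then for large $n$,*
$$\log\mathsf N(\mathscr F_{n,d},\sqrt\varepsilon)\ge c_\theta\frac{\alpha N}{\varepsilon}\log n,\qquad \mathsf Q_r(\mathscr F_{n,d},\varepsilon,\delta)\ge c_\theta(1-\delta)\frac{\alpha N}{\varepsilon}\log n.$$

**Proposition 6.** *There are address systems of degree less than $d$ with the following parameters.*

*(i) For all large $d$: size $N\ge c\gamma^d$ with a universal $\gamma>2$, and weight $\alpha_d$ tending to $1$ as $d\to\infty$.*

*(ii) For all $d\ge1$: weight $\alpha\ge(2d)^{-d}$, and $\alpha N\ge 3^d/(18d^2)$.*

*Proof of the lower bounds in Theorems 2 and 3.* For large $d$ we have $\alpha_d\ge\sqrt\theta$, so Proposition 5 applies to system (i) with $\sqrt\theta$ in place of $\theta$. For the finitely many remaining $d$, use the system $g_1=1$ and decrease $c_\theta$. If $\varepsilon\le(4d)^{-d}$, apply Proposition 5 to system (ii) with $\theta=1/2$. ∎

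Real values are essential here. A Boolean function of degree $d$ depends on $O(2^d)$ variables [CHS20], so the Boolean subclass has metric entropy $O(2^d\log n)$ for large $n$.

Three gaps remain. Theorem 1 leaves a factor $\log n$ for odd $d\ge3$. For fixed $\varepsilon$, the exponential base is only located in $[\gamma,e]$, and our unoptimized $\gamma$ is about $2.00002$. For small $\varepsilon$, the base for $\mathsf Q_r$ is only located in $[3,27]$.

### Structure of the paper

Section 2 proves Propositions 5 and 6. Section 3 proves Theorem 4 and the upper bounds in Theorems 2 and 3. Section 4 proves Theorem 1.

## 2. Address systems and query complexity

We superpose many independent random functions at geometrically decreasing scales and use the learner to recover them one at a time. This device comes from the sparse recovery lower bound of Do Ba, Indyk, Price and Woodruff [DIPW10].

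*Proof of Proposition 5.* Put
$$s=\lfloor\theta\alpha/\varepsilon\rfloor,\qquad k=Ns,\qquad\beta=\alpha/s,\qquad\theta'=(1+\theta)/2.$$
Then $\varepsilon\le\theta\beta$ and $k\ge\theta\alpha N/(2\varepsilon)$.

Let the $g_i$ act on the first $m$ variables. Among the other variables, choose disjoint blocks $V_1,\dots,V_k$ of size $B=\lfloor(n-m)/k\rfloor$. Fix a map $\ell\mapsto i(\ell)$ taking each value in $\{1,\dots,N\}$ exactly $s$ times. For $j\in V_\ell$, set $v_j=s^{-1}x_jg_{i(\ell)}$. These functions are orthogonal, and $\|v_j\|_2^2=\beta/k$.

Choose $J_\ell\in V_\ell$ uniformly and independently, and let $F=\sum_\ell v_{J_\ell}$. Then $F\in\mathscr F_{n,d}$ and $\|F\|_2^2=\beta$.

*Claim.* For every fixed function $h$,
$$\mathbb P\{\|F-h\|_2^2\le\theta'\beta\}\le e^{-\Lambda},\qquad\text{where }\Lambda=k\big((1-\theta')\log B-\log2\big).\tag{7}$$

*Proof.* Let $h_\ell$ be the projection of $h$ onto $\operatorname{span}\{v_j:j\in V_\ell\}$. For $j\in V_\ell$, let $\xi_j$ be the squared cosine of the angle between $v_j$ and $h_\ell$, with $\xi_j=0$ if $h_\ell=0$. Then $\sum_{j\in V_\ell}\xi_j\le1$ and
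$$\|F-h\|_2^2\ge\sum_\ell\|v_{J_\ell}-h_\ell\|_2^2\ge\frac\beta k\sum_\ell(1-\xi_{J_\ell}).$$
The event in (7) therefore forces $\sum_\ell\xi_{J_\ell}\ge(1-\theta')k$. Since $B^\xi\le1+B\xi$ on $[0,1]$, we have $\mathbb EB^{\xi_{J_\ell}}\le2$. Independence and Markov's inequality give (7). □

For large $n$ we have $\Lambda\ge\frac{1-\theta}4k\log n$. By (7), a cover of radius $\sqrt\varepsilon$ needs at least $e^\Lambda$ balls, which proves the entropy bound.

Now consider a learner using $Q$ random examples. Fix an integer $b\ge2$, depending only on $\theta$, with
$$\frac{b\sqrt\theta+3}{b-1}\le\sqrt{\theta'}.$$
By shrinking slightly and rounding Walsh coefficients, associate with each possible $F$ a rational-valued $F'\in\mathscr F_{n,d}$ such that $\|F'-F\|_2\le\sqrt\beta/b$. Let $D$ be a common denominator of all their values.

Take independent copies $F_1,\dots,F_L$ of $F$ and define
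$$f_t=\frac{b-1}b\sum_{j=t}^Lb^{t-j}F_j',\qquad 1\le t\le L.$$
The coefficients sum to at most $1$, so $f_t\in\mathscr F_{n,d}$. Using $\|F_j'\|_2\le2\sqrt\beta$ for the inequality, we have
$$f_{t+1}=bf_t-(b-1)F_t',\qquad\Big\|\frac b{b-1}f_t-F_t\Big\|_2\le\frac{3\sqrt\beta}{b-1}.\tag{8}$$

Let $X$ be the list of $Q$ sample points, independent of the $F_j$, and let $Y$ list the values of $f_1$ on $X$. By (8), the tuple $W_t=(X,Y,F_1,\dots,F_{t-1})$ determines $f_t$ on $X$. Hence it determines the learner's output $h_t$ for the target $f_t$.

By (8) and the choice of $b$, the event
$$\Big\|\frac b{b-1}h_t-F_t\Big\|_2^2\le\theta'\beta$$
has probability at least $1-\delta$. Under the product of the laws of $W_t$ and $F_t$, its probability is at most $e^{-\Lambda}$ by (7). The data processing inequality for relative entropy therefore gives
$$I(F_t;W_t)\ge(1-\delta)\Lambda-\log2.$$

By independence, $I(F_t;W_t)=I(F_t;Y\mid X,F_1,\dots,F_{t-1})$. The entries of $Y$ lie in $(Db^L)^{-1}\mathbb Z\cap[-1,1]$, so the chain rule yields
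$$L\big((1-\delta)\Lambda-\log2\big)\le H(Y)\le Q\log(2Db^L+1).$$
Divide by $L$ and let $L\to\infty$. We obtain $Q\log b\ge(1-\delta)\Lambda-\log2$, which gives the stated bound for large $n$. ∎

### 2.1. Tilings

We construct a tile whose indicator can be approximated in degree noticeably below the binary logarithm of the number of tiles. A truncated tensor power then makes the saving linear in $d$.

*Proof of Proposition 6(i).* Let $M=2^{18}$ and $m=3M$, and regard $\Omega=\{-1,1\}^m$ as a group. Partition the coordinates into $M$ blocks of size $1$ and $M$ blocks of size $2$. For $j=1,2$, let $A_j$ consist of the $M$ points that equal $-1$ exactly on one block of size $j$. Put $A=A_1\cup A_2$.

The $2^{19}$ elements of $A$ are linearly independent over $\mathbb F_2$. Thus some homomorphism $\Omega\to\mathbb F_2^{19}$ is bijective on $A$. Its kernel $\Gamma$ has $2^{m-19}$ elements, and every coset of $\Gamma$ meets $A$ exactly once. Define the translation-invariant norm
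$$\|u\|_\Gamma=\max_x\sum_{y\in\Gamma}|u(xy)|.$$
The indicators of $A$, $A_1$ and $A_2$ have norm $1$.

*Claim.* We can write $\mathbf 1_A=P+E$ with $\deg P\le m-64$ and $\|E\|_\Gamma\le1/16$.

*Proof.* We use the unnormalized transform $\tilde u(S)=\sum_xu(x)w_S(x)$ and convolution $u*v(x)=\sum_yu(xy)v(y)$. Let $b_j(S)\le|S|$ count the blocks of size $j$ that meet $S$ in an odd number of elements. Then $\widetilde{\mathbf 1_{A_j}}=M-2b_j$.

For $\tau\in[-1,1]$, select each element of $A_j$ independently with probability $(1-\tau)/2$. The law $\nu_{j,\tau}$ of the product of the selected elements has transform $\tau^{b_j}$.

Markov's polynomial inequality and the Hahn–Banach theorem give a signed measure $\mu$ on $[-1,1]$, of total variation at most $2^{12}$, with $\int p\,d\mu=p'(1)$ whenever $\deg p\le64$. Hence $\lambda_j=\int\nu_{j,\tau}\,d\mu(\tau)$ satisfies $\sum_x|\lambda_j(x)|\le2^{12}$, and $\tilde\lambda_j(S)=b_j(S)$ for $|S|\le64$. Set
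$$\psi=\frac2M\big(\mathbf 1_{A_2}*\lambda_1-\mathbf 1_{A_1}*\lambda_2\big).$$
Then $\|\psi\|_\Gamma\le4\cdot2^{12}/M=1/16$, and $\tilde\psi=2(b_1-b_2)$ on sets of size at most $64$.

Let $\chi(x)=x_1\cdots x_m$. The function $\chi\mathbf 1_A=\mathbf 1_{A_2}-\mathbf 1_{A_1}$ also has transform $2(b_1-b_2)$. Thus $\chi\mathbf 1_A-\psi$ has no Walsh coefficients on sets of size at most $64$. Multiplication by $\chi$ replaces each set by its complement, so $E=\chi\psi$ and $P=\mathbf 1_A-E$ work. □

Let $r=\lfloor(d-1)/(m-32)\rfloor$. Expand $\mathbf 1_{A^r}=(P+E)^{\otimes r}$, and let $u$ be the sum of the terms with at most $r/2$ factors $E$. Then $\deg u\le r(m-32)<d$. The norm is multiplicative under tensor products, and $\|P\|_\Gamma\le17/16$. Therefore
$$\|u-\mathbf 1_{A^r}\|_{\Gamma^r}\le2^r\Big(\frac1{16}\cdot\frac{17}{16}\Big)^{r/2}=\Big(\frac{17}{64}\Big)^{r/2}=:\xi.$$

For $y\in\Gamma^r$, set $g_y(x)=u(xy)/(1+\xi)$. These functions have equal $L_2$-norms, and $\sum_y|g_y|\le1$. At each $x$, one of them is at least $(1-\xi)/(1+\xi)$. The weight is thus between $\big(\frac{1-\xi}{1+\xi}\big)^2$ and $1$, and it tends to $1$.

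Finally, $r\ge d/(m-32)-1$, so the size is
$$2^{r(m-19)}\ge2^{-m}\gamma^d,\qquad\text{where }\gamma=2^{(m-19)/(m-32)}>2.\qquad∎$$

### 2.2. Squares

A multiset in $\{-1,1\}^m$ is *$t$-wise independent* if averaging over it gives the exact mean of every function of degree at most $t$. By [ABI86], there is such a multiset of size at most
$$2(2m)^{\lfloor t/2\rfloor}.\tag{9}$$
The next construction uses a discrete version of the squared Hermite polynomials in [IX26]. Taking translates of a square is an idea from van Dam's oracle interrogation algorithm [vD98].

*Proof of Proposition 6(ii).* Let $k=\lfloor(d-1)/2\rfloor$ and $m=2d^2$, and put $h=\sum_{|S|=k}w_S$ on $\{-1,1\}^m$. By (9), there is a $2k$-wise independent multiset $y^1,\dots,y^N$ with $N\le(2d)^d$. The functions
$$g_i(x)=\frac{h(xy^i)^2}{N\,\mathbb Eh^2}$$
are nonnegative, have degree less than $d$, and sum to $1$. They form an address system with $\alpha N=\mathbb Eh^4/(\mathbb Eh^2)^2\ge1$. In particular, $\alpha\ge(2d)^{-d}$.

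The coefficient of $h^2$ on a set of size $2j$ is $\binom{2j}j\binom{m-2j}{k-j}$. By Parseval's identity,
$$\alpha N=\binom mk^{-2}\sum_{j=0}^k\binom m{2j}\binom{2j}j^2\binom{m-2j}{k-j}^2\ge\Big(1-\frac{2k}m\Big)^{2k}\sum_{j=0}^k\binom{2j}j\binom kj^2.$$
The prefactor is at least $1-4k^2/m\ge1/2$, and $\binom{2j}j\ge4^j/d$. Cauchy–Schwarz gives $\sum_j4^j\binom kj^2\ge9^k/(k+1)\ge3^{d-2}/d$. Hence $\alpha N\ge3^d/(18d^2)$. ∎

## 3. Moment comparison and learning

We prove a stronger form of Theorem 4, for holomorphic families, which allows induction on the dimension. The argument was suggested by the weighted degree filtration in the proof of the asymptotic Gotsman–Linial conjecture [Ope26], but it uses no result from that work. Its one external input is Bonami's two-point inequality [Bon70]:
$$\Big(\frac{|1+t|^p+|1-t|^p}2\Big)^{2/p}\le1+(p-1)t^2\qquad(p\ge2,\ t\in\mathbb R).\tag{10}$$

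*Proof of Theorem 4.* Let $\rho=(2q-1)^{-1/2}$, and let $\omega$ be the Poisson probability measure of the point $\rho$ on the unit circle. Let $\mathcal H_n$ consist of the families $G(\zeta):\{-1,1\}^n\to\mathbb C$ that are holomorphic in $\zeta$ near the closed unit disc and whose coefficient $\widehat{G(\zeta)}(S)$ vanishes at $\zeta=0$ to order at least $|S|$, for every $S$.

We show that every $G\in\mathcal H_n$ satisfies
$$\|G(\rho)\|_q\le\int\|G(\zeta)\|_1\,d\omega(\zeta).\tag{11}$$
The theorem is the case $G(\zeta)=\zeta^df$.

For $n=0$, inequality (11) follows from the Poisson formula. For $n\ge1$, let $G_\pm$ be the restrictions of $G$ to $x_n=\pm1$. They have the form $G_\pm=A\pm\zeta B$ with $A,B\in\mathcal H_{n-1}$. For a parameter $r\in[0,\rho]$, define
$$C_\pm=\frac{(1\pm r)^2}{4\zeta}\left[\frac{(1+\zeta)^2}{(1\pm r\zeta)^2}\,G_\pm-\frac{(1-\zeta)^2}{(1\mp r\zeta)^2}\,G_\mp\right].$$
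Both fractions in the bracket equal $1$ at $\zeta=0$. Thus $C_\pm$ is a combination of $A$ and $B$ with holomorphic scalar coefficients, and so $C_\pm\in\mathcal H_{n-1}$.

On the unit circle,
$$(1\pm r)^2|1+\zeta|^2+(1\mp r)^2|1-\zeta|^2=4|1\pm r\zeta|^2.$$
Applying the triangle inequality and collecting the coefficients of $\|G_\pm\|_1$, we get
$$\|C_+\|_1+\|C_-\|_1\le\|G_+\|_1+\|G_-\|_1=2\|G\|_1\qquad(|\zeta|=1).\tag{12}$$

At $\zeta=\rho$, we use instead the identity
$$(1\pm r)^2(1+\rho)^2-(1\mp r)^2(1-\rho)^2=4(\rho\pm r)(1\pm r\rho).$$
Write $N_\pm=\|G_\pm(\rho)\|_q$. The reverse triangle inequality, the induction hypothesis and (12) give
$$\frac{\rho+r}{\rho(1+r\rho)}N_++\frac{\rho-r}{\rho(1-r\rho)}N_-\le\|C_+(\rho)\|_q+\|C_-(\rho)\|_q\le2\int\|G\|_1\,d\omega.\tag{13}$$

It remains to choose $r$. We may assume $N_+\ge N_-$ and $N_+>0$. If some $r\in[0,\rho]$ satisfies $N_-/N_+=(1-r\rho)^2/(1+r\rho)^2$, choose it. Otherwise choose $r=\rho$. In both cases there is $a>0$ with
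$$N_+=a(1+r\rho)^2,\qquad N_-\le a(1-r\rho)^2,$$
and the last inequality is an equality unless $r=\rho$. The left side of (13) therefore equals
$$\frac a\rho\big[(\rho+r)(1+r\rho)+(\rho-r)(1-r\rho)\big]=2a(1+r^2).$$
On the other hand, (10) with $p=2q$ and $t=r\rho$ gives
$$\|G(\rho)\|_q=\Big(\frac{N_+^q+N_-^q}2\Big)^{1/q}\le a(1+r^2).$$
This proves (11). ∎

### 3.1. Juntas

Put $\partial_if=\sum_{S\ni i}\hat f(S)w_S$. For $f\in\mathscr F_{n,d}$ we have $|\partial_if|\le1$, and Filmus, Hatami, Keller and Lifshitz [FHKL16] proved that
$$\sum_i\|\partial_if\|_1\le d^2.\tag{14}$$
We combine (14) with Theorem 4 by discarding variables of small influence, as in Friedgut's theorem [Fri98]. Junta bounds for bounded polynomials with an unspecified exponential base appear in [DFKO07, KK19].

**Lemma 7.** *For $f\in\mathscr F_{n,d}$ and $\eta\in(0,1)$, there is a set $J$ with $|J|\le K(d,\eta)$ and $\sum_{S\not\subseteq J}\hat f(S)^2\le\eta$.*

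*Proof.* Fix $s\in(0,1]$ and $\tau>0$, and let $J=\{i:\|\partial_if\|_1>\tau\}$. By Theorem 4 and (14),
$$\sum_{S\not\subseteq J}\hat f(S)^2\le\sum_{i\notin J}\|\partial_if\|_2^2\le\sum_{i\notin J}\|\partial_if\|_{1+s}^{1+s}\le(1+2s)^{(1+s)d/2}\,\tau^sd^2.$$
Choose $\tau$ so that the right side equals $\eta$. Then
$$|J|\le\frac{d^2}\tau=d^2\Big(\frac{d^2}\eta\Big)^{1/s}(1+2s)^{\frac{(1+s)d}{2s}}.$$
Taking $s=1$ gives $|J|\le d^43^d/\eta$.

For the other bound, put $u=s/(1+s)$ and note that
$$\frac{1+s}{2s}\log(1+2s)=\frac{\operatorname{artanh}u}u\le1+\frac{u^2}{3(1-u^2)}\le1+\frac{s^2}3.$$
Taking $s=d^{-1/3}$ gives $|J|\le d^2e^d(e^{1/3}d^2/\eta)^{d^{1/3}}\le e^d(2d^4/\eta)^{d^{1/3}}$. ∎

*Proof of the upper bounds in (5) and (6).* Let $k=\lfloor K(d,\varepsilon/2)\rfloor\le n$. By Lemma 7, each $f\in\mathscr F_{n,d}$ is within $\sqrt{\varepsilon/2}$ of its conditional expectation $f_J\in\mathscr F_{n,d}$ on some set $J$ of $k$ variables.

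For each such $J$, take a $\sqrt{\varepsilon/2}$-net of the members of $\mathscr F_{n,d}$ that depend only on $J$. By compactness, it can be chosen of size $O_{d,\varepsilon}(1)$. Since $f-f_J$ is orthogonal to all functions of the variables in $J$, the union of these nets is a $\sqrt\varepsilon$-cover. Its size is $O_{d,\varepsilon}(n^k)$, which gives (5). The bound in (6) follows from $k\le2d^43^d/\varepsilon$. ∎

### 3.2. Least squares

The passage from covers to learning is the standard analysis of least squares over a finite class.

*Proof of the upper bound in (4).* Let $\mathcal N\subseteq\mathscr F_{n,d}$ be a smallest $\sqrt{\varepsilon/4}$-cover. Given $Q$ examples, output an element of $\mathcal N$ with least empirical mean squared error.

Some $h_0\in\mathcal N$ has $\|f-h_0\|_2^2\le\varepsilon/4$. Since $(f-h_0)^2\le4$, the Chernoff bound shows that its empirical error exceeds $\varepsilon/2$ with probability at most $e^{-Q\varepsilon/48}$.

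Now take $h\in\mathcal N$ with $\|f-h\|_2^2>\varepsilon$, and put $Z=(f-h)^2$. Bonami's inequality $\|g\|_4\le3^{d/2}\|g\|_2$ for $\deg g\le d$, together with $Z\le4$, gives
$$\mathbb EZ^2\le\lambda(\mathbb EZ)^2,\qquad\text{where }\lambda=\min\{9^d,4/\varepsilon\}.$$
For $t\ge0$ we have $\mathbb Ee^{-tZ}\le\exp(-t\,\mathbb EZ+t^2\,\mathbb EZ^2/2)$. Taking $t=\mathbb EZ/(2\,\mathbb EZ^2)$ shows that the empirical mean of $Z$ is at most $\mathbb EZ/2$ with probability at most $e^{-Q/(8\lambda)}$.

The algorithm thus fails with probability at most $e^{-Q\varepsilon/48}+|\mathcal N|e^{-Q/(8\lambda)}$. For $Q=\lfloor9\lambda K(d,\varepsilon/8)\log n\rfloor$, this tends to $0$ as $n\to\infty$, by (5). ∎

## 4. Deterministic learning

The lower bound is an approximate form of the rank bound for $d$-wise independent sample spaces [ABI86].

*Proof of (2).* Let $D=\sum_{j\le\lfloor d/2\rfloor}\binom nj$, and consider the unit vectors
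$$\phi(x)=D^{-1/2}\big(w_S(x)\big)_{|S|\le\lfloor d/2\rfloor}\in\mathbb R^D.$$
They satisfy $\mathbb E\,\phi\phi^{\mathsf T}=I/D$.

Let $X_1,\dots,X_Q$ be the points queried by a successful learner when every answer is zero. Let $\Pi$ be the orthogonal projection onto $\{\phi(X_1),\dots,\phi(X_Q)\}^\perp$, and put $f(x)=|\Pi\phi(x)|^2$. This function has degree at most $d$, takes values in $[0,1]$, and vanishes at every $X_j$.

The learner therefore gives the same output for $f$ and $-f$, which forces $\|f\|_2\le\sqrt\varepsilon$. Hence
$$1-\frac QD\le\frac{\operatorname{tr}\Pi}D=\mathbb Ef\le\sqrt\varepsilon.\qquad∎$$

For the upper bound, extend $f$ multilinearly to $[-1,1]^n$, where it remains bounded by $1$. We need a variant of the fractional block sensitivity bound of [ABK21, AB24]. The proof follows theirs.

**Lemma 8.** *Let $f\in\mathscr F_{n,d}$ and $k\ge1$, and let $z,y^1,\dots,y^L\in\{-1,0,1\}^n$. Suppose that every $y^l$ agrees with $z$ on $\operatorname{supp}z$, and that each $j\notin\operatorname{supp}z$ lies in at most $k$ of the supports of the $y^l$. Then*
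$$\Big|\sum_{l}\big(f(y^l)-f(z)\big)\Big|\le18d^2k.$$

*Proof.* Let $r=\lceil\frac\pi2\sqrt k\rceil\le3\sqrt k$, and let $T_r$ be the Chebyshev polynomial of degree $r$. The polynomial
$$p(t)=\tfrac12\Big(1-T_r\big(1-2t\sin^2\tfrac\pi{2r}\big)\Big)$$
maps $[0,k]$ into $[0,1]$, with $p(0)=0$ and $p(1)=1$. For $\xi\in\{0,1\}^L$, define $v(\xi)\in[-1,1]^n$ to agree with $z$ on its support, and elsewhere set
$$v_j(\xi)=p\Big(\sum_{l:\,y_j^l=1}\xi_l\Big)-p\Big(\sum_{l:\,y_j^l=-1}\xi_l\Big).$$
Then $v(0)=z$, and $v$ maps the $l$-th unit vector to $y^l$.

Let $P(t)=\mathbb Ef(v(\xi))$, where the $\xi_l$ are independent Bernoulli variables with mean $t$. This polynomial has degree at most $dr$ and is bounded by $1$ on $[0,1]$. The sum in the statement equals $P'(0)$, and Markov's polynomial inequality gives $|P'(0)|\le2d^2r^2$. ∎

*Proof of (3).* By (9), we can compute $\hat f(\varnothing)$ exactly with $2(2n)^{\lfloor d/2\rfloor}$ queries.

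For $y\in\{-1,0,1\}^n$, put $\Delta(y)=f(y)-f(|y|)$, where $|y|$ is taken coordinatewise. Fill the zero coordinates of both $y$ and $|y|$ with the same signs $x$. The resulting difference of values has mean $\Delta(y)$ over $x$. Its degree in $x$ is at most $d-1$, because the monomials not involving $\operatorname{supp}y$ cancel. By (9), we can thus compute $\Delta(y)$ with $4(2n)^{\lfloor(d-1)/2\rfloor}$ queries. Also,
$$\hat f(S)=2^{-|S|}\sum_{z:\ \operatorname{supp}z=S}w_S(z)\Delta(z)\qquad(S\ne\varnothing),\tag{15}$$
where $z$ ranges over $\{-1,0,1\}^n$.

*Claim.* For $b\in(0,1)$, there are $L=O_{d,b}(\log n)$ points $y^l\in\{-1,0,1\}^n$, independent of $f$, such that the values $\Delta(y^l)$ determine each $\Delta(z)$ with $|\operatorname{supp}z|\le d$ up to error $b$.

*Proof.* Put $\rho=b/(144d^2)$. Choose all entries $y_j^l$ independently, equal to each of $\pm1$ with probability $\rho/2$ and to $0$ otherwise. Let $I_z$ be the set of $l$ for which $y^l$ agrees with $z$ on $\operatorname{supp}z$. Its expected size is $\mu_z\ge L(\rho/2)^d$.

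By the Chernoff bound, each of the conditions
$$|I_z|\ge\mu_z/2,\qquad\#\{l\in I_z:y_j^l\ne0\}\le2\rho\mu_z\quad(j\notin\operatorname{supp}z)$$
fails with probability at most $e^{-\rho\mu_z/8}$. There are at most $(n+1)(2n+1)^d$ conditions. For a suitable $L=O_{d,b}(\log n)$, some choice satisfies all of them, and $\rho\mu_z\ge1$ for every $z$. Fix this choice.

Apply Lemma 8 with $k=4\rho|I_z|$, first to $z$ and $(y^l)_{l\in I_z}$ and then to their absolute values. This gives
$$\Big|\frac1{|I_z|}\sum_{l\in I_z}\Delta(y^l)-\Delta(z)\Big|\le144d^2\rho=b.\qquad□$$

By (15), we obtain numbers $a_S$ with $|a_S-\hat f(S)|\le b$ for all $|S|\le d$. As in [EI22], output $h=\sum_{|a_S|\ge2b}a_Sw_S$. A retained coefficient has $|\hat f(S)|\ge b$, and a discarded one has $|\hat f(S)|\le3b$. In either case the error in that coefficient is at most $\min\{|\hat f(S)|,3b\}$.

Take $J$ from Lemma 7 with $\eta=\varepsilon/2$. Splitting according to whether $S\subseteq J$, we get
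$$\|f-h\|_2^2\le\frac\varepsilon2+9b^2\big(K(d,\varepsilon/2)+1\big)^d.$$
This is at most $\varepsilon$ for a suitable $b$ depending only on $d$ and $\varepsilon$. The total number of queries is at most $2(2n)^{\lfloor d/2\rfloor}+4L(2n)^{\lfloor(d-1)/2\rfloor}$. ∎
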